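# A short proof of the containment criteria for multi-agent systems with measurement noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Li and Wang (2014) characterized containment control on a fixed directed network with additive white measurement noises. It is achieved exactly when every follower can be reached from a leader and the gain function has infinite integral. This holds in mean square if the gain is square integrable or tends to zero, and almost surely if it is square integrable. The leaders may be stationary or, under a lower bound on a feedback gain, may move with velocities proportional to the gain function. We give a short, self-contained proof of all these statements. Sufficiency follows by dominated convergence from one formula for the error. Necessity reduces to the noise-free system by reversing the sign of the noise. No Lyapunov function, Itô formula or martingale convergence theorem is used.

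## 1. Introduction

Containment control is the task of steering a group of followers into the convex hull of several leaders using only local information (Ji et al., 2008). For exact measurements on a directed network, Liu, Xie and Wang (2012) found necessary and sufficient conditions. When measurements are noisy, the usual remedy is a decaying gain $a(t)$. Huang and Manton (2009) used it for consensus in discrete time, and Li and Zhang (2009) in continuous time.

Zheng, Li and Wang (2014) combined these two lines of work in five theorems, which cover stationary and dynamic leaders and two modes of convergence. They quote a graph lemma, apply Itô's formula to a quadratic Lyapunov function, and obtain mean square convergence from a moment bound and a comparison principle. Almost sure convergence then requires Doob's supermartingale theorem, and dynamic leaders require a second Lyapunov function. The need for an infinite gain integral is argued separately for each mode of convergence.

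Several other methods have been used on closely related problems. Cheng et al. (2015) obtain mean square rates for one leader from variation of constants and the Itô isometry. Zong, Li and Zhang (2016), who also allow delays, pass to the Jordan form and argue by induction along its blocks. Niu and Wu (2026) use a Lyapunov function and the semimartingale convergence theorem. The closest analytic work is that of Appleby, Cheng and Rodkina (2013). They classify stable linear equations with additive noise through an auxiliary Ornstein–Uhlenbeck process and a series of Gaussian tail probabilities. For continuous positive gains, their finer results imply our Lemma 2 after a change of time.

The contribution of this paper is a simpler proof of all five theorems, relying on none of the results above. There are three simplifications. First, the error is written as a transient plus an exponentially weighted average of noise increments. Every convergence statement then follows by passing to the limit under the integral sign. Second, a symmetry removes the noise from all the necessity statements at once. Third, one scalar identity replaces the second Lyapunov function. The graph lemma is proved as well.

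The individual devices are classical. Ornstein–Uhlenbeck processes have long been written as pathwise Lebesgue integrals; see Barndorff-Nielsen and Basse-O'Connor (2011, Theorem 2.1). Measuring the noise over windows of fixed accumulated gain is the idea behind the noise condition of Kushner and Clark (1978). Lemma 1 is the discrete maximum principle (Doyle and Snell, 1984), applied to eigenvectors as in Taussky (1949). Symmetrization is a standard tool in probability, and reducing a block eigenvalue problem to a quadratic is standard in second-order consensus (Yu, Chen and Cao, 2010). The error variables are those of Zheng, Li and Wang.

Section 2 contains the setting and three lemmas. Sections 3 and 4 treat stationary and dynamic leaders. Section 5 gives an exactly solvable example, and Section 6 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $y^*$ for the conjugate transpose, and $E$ for expectation. A matrix acting on a stack of vectors in $\mathbb R^N$ is understood to be tensored with $I_N$, which does not change its set of eigenvalues.

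## 2. Preliminaries

Consider $n$ agents with positions $x_i\in\mathbb R^N$ on a fixed directed graph with weights $a_{ij}\ge0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is a neighbor of $i$. Agents without neighbors form the set $\mathscr R$ of leaders, and the others form the set $\mathscr F$ of followers. Both sets are assumed nonempty. With $d_i=\sum_j a_{ij}$ and the followers listed first, the Laplacian is

$$
\mathscr L=\operatorname{diag}(d_i)-[a_{ij}]=\begin{pmatrix}L&L_{\mathscr R}\\0&0\end{pmatrix}.
$$

Follower $i$ receives $x_j$ corrupted by a white noise of intensity $\sigma_{ji}\ge0$, and these noises are independent. Its weighted relative measurement is therefore

$$
dY_i=\sum_j a_{ij}(x_j-x_i)\,dt+\omega_i\,dW_i,\qquad \omega_i^2=\sum_j a_{ij}^2\sigma_{ji}^2, \tag{1}
$$

where $W=(W_i)_{i\in\mathscr F}$ is a standard Brownian motion of dimension $r=N|\mathscr F|$. Put $\Omega=\operatorname{diag}(\omega_i)$.

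The gain $a:[0,\infty)\to[0,\infty)$ is locally square integrable, so that the equations below are defined. Set

$$
\tau(t)=\int_0^t a(s)\,ds,\qquad M(t)=\int_0^t a(s)\,dW(s).
$$

The Wiener integral $M$ has continuous paths and independent centered Gaussian increments, with covariance $(\int_s^t a^2)I_r$ over $[s,t]$. This is all the stochastic calculus we need. The assumptions are:

- **(A1)** Every follower can be reached from some leader by a directed path.
- **(A2)** $\int_0^\infty a(s)\,ds=\infty$.
- **(A3)** $\int_0^\infty a^2(s)\,ds<\infty$.
- **(A4)** $a(t)\to0$ as $t\to\infty$.

**Definition.** Let $K(t)$ be the convex hull of the leaders' positions at time $t$. A system *solves the containment control in mean square* (respectively, *almost surely*) if, for every initial state and every $i\in\mathscr F$, $\operatorname{dist}(x_i(t),K(t))\to0$ in mean square (respectively, almost surely).

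Recall that the distance to a convex set is a convex function.

**Lemma 1.** *Under (A1), all eigenvalues of $L$ have positive real part. Moreover, with $H=-L^{-1}L_{\mathscr R}$, each point $(Hx_{\mathscr R})_i$ lies in the convex hull $K$ of the points $x_j$, $j\in\mathscr R$.*

**Proof.** Suppose that $f\ge0$ vanishes on $\mathscr R$ and satisfies

$$
d_if_i\le\sum_j a_{ij}f_j,\qquad i\in\mathscr F. \tag{2}
$$

If $f$ is maximal at a follower, then it is maximal at all neighbors of that follower. Tracing a path back to a leader shows that $f=0$.

Let $Ly=\mu y$ with $\operatorname{Re}\mu\le0$, and extend $y$ by zero on $\mathscr R$. Then $(d_i-\mu)y_i=\sum_j a_{ij}y_j$ and $|d_i-\mu|\ge d_i$. So $f_i=|y_i|$ satisfies (2), and $y=0$.

Next let $h_{\mathscr F}=Hx_{\mathscr R}$ and $h_{\mathscr R}=x_{\mathscr R}$, so that $d_ih_i=\sum_j a_{ij}h_j$. By convexity, $f_i=\operatorname{dist}(h_i,K)$ satisfies (2). Hence every $h_i$ lies in $K$. ∎

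**Lemma 2.** *Assume (A2). Let $F$ and $G$ be constant matrices, where all eigenvalues of $F$ have positive real part, and let*

$$
d\delta=a(t)\,(-F\delta\,dt+G\,dW). \tag{3}
$$

*Then $\delta(t)\to0$ almost surely under (A3), and in mean square under (A3) or (A4).*

**Proof.** Along each path, $y=\delta-GM$ solves the ordinary differential equation $\dot y=-aF(y+GM)$. Hence

$$
\delta(t)=e^{-\tau(t)F}\delta(0)+GM(t)-\int_0^t Fe^{-(\tau(t)-\tau(s))F}GM(s)\,a(s)\,ds.
$$

For $u\ge0$, let $t_u$ be the least $s\ge0$ with $\tau(t)-\tau(s)\le u$, and substitute $s=t_u$. This is valid even if $a$ has zeros: since $t_u>s$ exactly when $u<\int_s^t a$, the map $u\mapsto t_u$ carries $du$ on $[0,\tau(t)]$ to $a(s)\,ds$ on $[0,t]$. Using $M(t_u)=0$ for $u\ge\tau(t)$ and $\int_0^\infty Fe^{-uF}du=I$, we obtain

$$
\boxed{\;\delta(t)=e^{-\tau(t)F}\delta(0)+\int_0^\infty Fe^{-uF}G\,\bigl[M(t)-M(t_u)\bigr]\,du.\;} \tag{4}
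$$

The matrix $e^{-uF}$ decays exponentially in $u$. By (A2), the first term tends to zero as $t\to\infty$, and $t_u\to\infty$ for each fixed $u$.

The process $M$ has the same law as $t\mapsto W(\int_0^t a^2)$. Under (A3), continuity of Brownian paths therefore makes $M$ almost surely bounded and convergent. Dominated convergence in (4) gives $\delta(t)\to0$ almost surely.

The bracket in (4) has mean square norm $\sqrt{rq}$, where $q=\int_{t_u}^t a^2$. Since $\int_{t_u}^t a\le u$,

$$
q\le\int_{t_u}^\infty a^2,\qquad q\le u\sup_{s\ge t_u}a(s),\qquad q\le u+\int_{\{a>1\}}a^2 .
$$

Under (A3) or (A4), one of the first two bounds tends to zero for fixed $u$, and the integral in the third is a finite constant. By the triangle inequality, the integral in (4) has mean square norm at most $\int_0^\infty\|Fe^{-uF}G\|\sqrt{rq}\,du$. This tends to zero by dominated convergence. ∎

**Lemma 3.** *Consider a system $dz=a(t)(Bz\,dt+\Gamma\,dW)$ with constant matrices, whose state contains all positions and whose leaders are unaffected by $W$. If it solves the containment control in either sense, then every noise-free solution $\bar z(t)=e^{\tau(t)B}z(0)$ satisfies*

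$$
\operatorname{dist}(\bar x_i(t),K(t))\to0,\qquad i\in\mathscr F. \tag{5}
$$

*This implication holds for each initial state separately.*

**Proof.** The solutions $z^\pm$ started at $z(0)$ and driven by $\pm W$ have the same law, and their average is $\bar z$. By convexity,

$$
2\operatorname{dist}(\bar x_i(t),K(t))\le\operatorname{dist}(x_i^+(t),K(t))+\operatorname{dist}(x_i^-(t),K(t)).
$$

The right side tends to zero in probability, and the left side is not random. ∎

## 3. Containment control with multiple stationary leaders

With stationary leaders, the closed-loop system is

$$
dx_i=a(t)\,dY_i\quad(i\in\mathscr F),\qquad dx_j=0\quad(j\in\mathscr R). \tag{6}
$$

The following statement comprises the three theorems in Section 3 of Zheng, Li and Wang (2014).

**Theorem 4.** *Under (A3) or (A4), system (6) solves the containment control in mean square if and only if (A1) and (A2) hold. Under (A3), the same equivalence holds for almost sure containment.*

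**Proof.** *Sufficiency.* Put $\delta=x_{\mathscr F}-Hx_{\mathscr R}$. By (1), $dY=-L\delta\,dt+\Omega\,dW$, so $\delta$ solves (3) with $F=L$ and $G=\Omega$. Lemma 1 shows that Lemma 2 applies and that $\operatorname{dist}(x_i,K)\le\|\delta\|$. This gives containment in each stated sense.

*Necessity.* By Lemma 3, it is enough to violate (5). Fix $p\ne0$ in $\mathbb R^N$.

If (A1) fails, let $S$ be the set of followers that no leader reaches. All neighbors of members of $S$ belong to $S$. Start the followers at $p$ and the leaders at $0$. Then $\bar x_i\equiv p$ for $i\in S$, while $K=\{0\}$.

If (A2) fails, then $\bar x(t)\to e^{-\tau(\infty)\mathscr L}x(0)$. A matrix exponential is invertible, so this limit can be prescribed by choosing $x(0)$. Choose the limit with the followers at $p$ and the leaders at $0$. ∎

## 4. Containment control with multiple dynamic leaders

Now leader $j$ has velocity $a(t)C_j$, where $C=(C_j)_{j\in\mathscr R}$ is an arbitrary fixed vector. Each follower carries an estimator $v_i\in\mathbb R^N$ as part of its state. With feedback gains $k>0$ and $0<\gamma<1$, the closed-loop system is

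$$
\begin{aligned}
dx_i&=a(t)\,(k\,dY_i+v_i\,dt),\qquad dv_i=a(t)\,\gamma k\,dY_i &&(i\in\mathscr F),\\
dx_j&=a(t)\,C_j\,dt &&(j\in\mathscr R).
\end{aligned} \tag{7}
$$

Under (A1), Lemma 1 shows that $P=\int_0^\infty e^{-uL^T}e^{-uL}du$ is well defined. It is the positive definite solution of $PL+L^TP=I$, and it enters only through the gain condition

$$
k>\frac{\lambda_{\max}(P)}{2\gamma(1-\gamma^2)}. \tag{8}
$$

The following statement comprises the two theorems in Section 4 of Zheng, Li and Wang (2014).

**Theorem 5.** *Suppose that (8) is satisfied whenever (A1) holds. Under (A3) or (A4), system (7) solves the containment control in mean square if and only if (A1) and (A2) hold. Under (A3), the same equivalence holds for almost sure containment.*

**Proof.** *Sufficiency.* The vector $\delta=(x_{\mathscr F}-Hx_{\mathscr R},\;v_{\mathscr F}-HC)$ solves (3) with

$$
F=\begin{pmatrix}kL&-I\\ \gamma kL&0\end{pmatrix},\qquad G=\begin{pmatrix}k\Omega\\ \gamma k\Omega\end{pmatrix},
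$$

and $\operatorname{dist}(x_i,K)\le\|\delta\|$ by Lemma 1. It remains to check the eigenvalue hypothesis of Lemma 2.

Suppose that $F$ has an eigenvector $(y,w)$ with eigenvalue $-\zeta$, where $\operatorname{Re}\zeta\ge0$. The first block row gives $w=kLy+\zeta y$, so $y\ne0$. The second then gives $k(\zeta+\gamma)Ly=-\zeta^2y$. Thus $Ly=\mu y$, where

$$
k\mu=\gamma-\zeta-\frac{\gamma^2}{\zeta+\gamma},\qquad\text{and hence}\qquad k\operatorname{Re}\mu<\gamma. \tag{9}
$$

It follows that

$$
k\|y\|^2=k\,y^*(PL+L^TP)y=2k(\operatorname{Re}\mu)\,y^*Py<2\gamma\lambda_{\max}(P)\|y\|^2.
$$

This contradicts (8), because $4\gamma^2(1-\gamma^2)\le1$.

*Necessity.* Apply Lemma 3 to $z=(x,v_{\mathscr F},C)$, with $dC=0$. Fix $p$ with $\|p\|>\max_j\|C_j\|$.

If (A1) fails, take $S$ as before. Start the leaders at $0$ and the followers with $x_i=v_i=p$. Then $\bar x_i(t)=(1+\tau(t))p$ for $i\in S$, while $K(t)$ lies in the ball of radius $\tau(t)\|p\|$ about $0$. The distance in (5) is therefore at least $\|p\|$.

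If (A2) fails, the limit $e^{\tau(\infty)B}z(0)$ of $\bar z(t)$ can again be prescribed. Choose it with the followers at $p$, the leaders at $0$, and the given $C$ as last component. That component is constant in time, so $z(0)$ also contains the given $C$. The distance in (5) tends to $\|p\|>0$. ∎

**Remark.** The proofs give slightly more than was stated. Necessity uses none of (A3), (A4) and (8), and needs only containment in probability. Sufficiency holds unchanged for random square integrable initial states. By (9), condition (8) can be replaced by the weaker condition that $k\operatorname{Re}\mu\ge\gamma$ for every eigenvalue $\mu$ of $L$.

## 5. An example

Let $N=1$, and let one follower observe two stationary leaders at $\pm1$, each with weight $1/2$. Take $\Omega=1$ and $a(t)=1/(1+t)$, so that (A1)–(A4) hold. Then $L=1$, $P=1/2$, and

$$
\delta(t)=\frac{\delta(0)+W(t)}{1+t},\qquad E\,\delta(t)^2=\frac{\delta(0)^2+t}{(1+t)^2}.
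$$

The follower converges to the midpoint of the leaders in both senses, in agreement with Theorem 4.

The example also bears on the comparison of proofs. Under (A3), Zheng, Li and Wang use the intermediate bound $E[\delta^TP\delta]\le C_1e^{-\tau(t)/\lambda_{\max}(P)}$ with bounded $C_1$. Here the left side has order $t^{-1}$ and the right side has order $t^{-2}$, so that step needs repair, although the theorem is correct. The missing contribution comes from the integral in (4).

## 6. Conclusions

The containment criteria of Zheng, Li and Wang follow, under their original hypotheses, from a maximum principle, formula (4) and the symmetry $W\mapsto-W$. Dynamic leaders require in addition only the eigenvalue computation (9). The argument relies on a fixed network, a common gain function and additive noise. Switching networks and state-dependent noise are not covered.

## References

Appleby, J. A. D., Cheng, J., and Rodkina, A. (2013). Classification of the asymptotic behaviour of globally stable linear differential equations with respect to state-independent stochastic perturbations. arXiv:1310.2345.

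Barndorff-Nielsen, O. E., and Basse-O'Connor, A. (2011). Quasi Ornstein–Uhlenbeck processes. *Bernoulli*, 17. arXiv:0912.3091.

Cheng, L., Wang, Y., Ren, W., Hou, Z.-G., and Tan, M. (2015). On convergence rate of leader-following consensus of linear multi-agent systems with communication noises. arXiv:1508.06927.

Doyle, P. G., and Snell, J. L. (1984). *Random Walks and Electric Networks*. Mathematical Association of America.

Huang, M., and Manton, J. H. (2009). Coordination and consensus of networked agents with noisy measurements: stochastic algorithms and asymptotic behavior. *SIAM Journal on Control and Optimization*, 48, 134–161.

Ji, M., Ferrari-Trecate, G., Egerstedt, M., and Buffa, A. (2008). Containment control in mobile networks. *IEEE Transactions on Automatic Control*, 53, 1972–1975.

Kushner, H. J., and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

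Li, T., and Zhang, J.-F. (2009). Mean square average-consensus under measurement noises and fixed topologies: necessary and sufficient conditions. *Automatica*, 45, 1929–1936.

Liu, H., Xie, G., and Wang, L. (2012). Necessary and sufficient conditions for containment control of networked multi-agent systems. *Automatica*, 48, 1415–1422.

Niu, T., and Wu, X. (2026). Non-trivial consensus on directed signed matrix-weighted networks with compound measurement noises and time-varying topologies. arXiv:2603.13828.

Taussky, O. (1949). A recurring theorem on determinants. *American Mathematical Monthly*, 56, 672–676.

Yu, W., Chen, G., and Cao, M. (2010). Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems. *Automatica*, 46, 1089–1095.

Zheng, Y., Li, T., and Wang, L. (2014). Containment control of multi-agent systems with measurement noises. arXiv:1405.4681.

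Zong, X., Li, T., and Zhang, J.-F. (2016). Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises. arXiv:1602.00069.
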